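\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Observation}[Theorem]{Observation}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\mDatalog}{\textnormal{mDatalog}}
\newcommand{\rel}[1]{\textnormal{\textbf{#1}}}
\newcommand{\Label}{\rel{label}}
\newcommand{\Root}{\rel{root}}
\newcommand{\Leaf}{\rel{leaf}}
\newcommand{\Child}{\rel{child}}
\newcommand{\Desc}{\rel{desc}}
\newcommand{\As}{\rel{are\_siblings}}
\newcommand{\Fc}{\rel{firstchild}}
\newcommand{\Ns}{\rel{nextsibling}}
\newcommand{\Ls}{\rel{lastsibling}}
\newcommand{\Var}{\mathit{var}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\markEnd}{\hfill$\lrcorner$}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A note on crossing sequences and monadic datalog containment on
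  finite unranked trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{A note on monadic datalog on unranked trees} (2013), Frochaux
and Schweikardt proved that containment of unary monadic datalog queries
is decidable on finite unordered trees over a finite alphabet, with the
child, descendant, sibling, root, and leaf relations. Their proof rests
on the decidability of monadic second-order logic on trees. This note
gives a short self-contained proof by a single cut-and-paste argument.
It shows that if containment fails, then it fails on a tree whose height
and degree are at most doubly exponential in the size of the queries.
\end{abstract}

\section{Introduction}\label{section:Introduction}

The containment problem asks whether every answer to one query is also an
answer to another. We consider it for unary monadic datalog queries on
finite unranked trees with labels from a finite alphabet.

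For \emph{ordered} trees, decidability is due to Gottlob and Koch
\cite{GK}. For \emph{unordered} trees with the child and descendant
relations, the question was raised by Abiteboul \emph{et al.}\
\cite{ABMW} and settled by Frochaux and Schweikardt
\cite[Theorem~4.4]{FS13}, who also allow the sibling, root, and leaf
relations. They translate both queries into monadic second-order logic
(MSO) and invoke the decidability of MSO on trees \cite{Seese}. This
reduction is short because the cited theorem does the combinatorial work.
The standard proof of that theorem encodes trees as binary trees, compiles
formulas into tree automata by product, projection, and subset
constructions, and tests for emptiness \cite{TW,Doner}.

Later work relies on automata or on MSO as well. For schemas without the
sibling relation, Frochaux, Grohe, and Schweikardt \cite{FGS} obtained a
\textsc{2Exptime} algorithm by eliminating the descendant relation,
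normalising the rules, and passing through two-way alternating tree
automata. A matching lower bound is in \cite{FS16}. Boja\'nczyk, Murlak,
and Witkowski \cite{BMW} treat fragments of monadic datalog on data trees
by means of MSO on structures of bounded clique-width.

The present note proves the theorem of \cite{FS13} directly from the
definition of datalog. It uses no formulas, automata, or normal forms for
rule bodies, and no result from the literature. We cut a tree in two and
record \emph{in which order} the halves of rule bodies become true on
either side while the program is evaluated. If two nested cuts have the
same record, then the part between them can be deleted, and every
remaining node keeps exactly its derived facts. There are boundedly many
records, so a smallest counterexample has bounded height and degree. The
argument covers ordered and unordered trees at once. The resulting
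algorithm is an exhaustive search, which does not attain the running time
of \cite{FGS}.

The ingredients have well-known ancestors. Our records are a variant of
the crossing sequences used for two-way machines by Rabin and Scott
\cite{RS} and Hennie \cite{Hennie}. The link between monadic datalog and
two-way automata goes back to Cosmadakis \emph{et al.}\ \cite{CGKV}.
Ben-Zwi \emph{et al.}\ \cite{BHLN} summarise a monotone process on a graph
by the order in which it reaches the vertices of a separator. Keeping
track of partial matches of a conjunctive query is standard, cf.\ e.g.\
\cite{CV}, and our cuts correspond to the edges of the usual
firstchild/nextsibling encoding. The contribution here is to apply
crossing sequences to the given rules themselves, even though unboundedly
many descendant and sibling pairs may cross a cut.

Section~\ref{section:Preliminaries} introduces the notation.
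Section~\ref{section:Crossing} defines crossing sequences and proves the
cut-and-paste lemma. Section~\ref{section:QCP} deduces that containment,
equivalence, and satisfiability are decidable.

\section{Preliminaries}\label{section:Preliminaries}

\subsection{Unordered and Ordered Trees}\label{subsection:Trees}

All trees are finite, rooted, and unranked, and each node carries one
label from a finite non-empty alphabet $\Sigma$. The \emph{height} of a
tree is the largest number of edges on a path from the root to a leaf. Its
\emph{degree} is the largest number of children of a node.

We use the two largest schemas of \cite{FS13}, for unordered and for
ordered trees, respectively:
\begin{align*}
 \tau'_u \ :=\ {}& \{\Label_\alpha : \alpha\in\Sigma\}\ \cup\
   \{\Root,\Leaf,\Child,\Desc,\As\},\\
 \tau'_o \ :=\ {}& \{\Label_\alpha : \alpha\in\Sigma\}\ \cup\
   \{\Root,\Leaf,\Child,\Desc\}\\
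   & \cup\ \{\Fc,\Ns,\Ls\}.
\end{align*}
The unary relations $\Label_\alpha$, $\Root$, $\Leaf$, and $\Ls$ hold for
the nodes labeled $\alpha$, the root, the leaves, and the last children.
The binary relations $\Child$, $\Desc$, $\Fc$, and $\Ns$ hold for $(a,b)$
if $b$ is a child, a proper descendant, the first child, or the next
sibling of $a$, respectively. Finally, $\As(a,b)$ says that $a$ and $b$
are distinct nodes with the same parent.

Let $\tau:=\tau'_u\cup\tau'_o$. We work with \emph{ordered} trees and the
schema $\tau$. This includes the unordered case: every unordered tree can
be ordered, and the relations in $\tau'_u$ do not depend on the order
chosen.

\subsection{Monadic Datalog ($\mDatalog$)}

An $\mDatalog(\tau)$-\emph{program} $\PP$ is a finite set of rules $r$ of
the form
\[
  P(x)\ \leftarrow\ b_1,\ldots,b_n .
\]
The predicates occurring in heads are unary and are called
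\emph{intensional}. Each body atom $b_i$ applies either an intensional
predicate or an \emph{extensional} one, from $\tau$, to variables. The
\emph{head variable} $x$ occurs in the body, and $\Var(r)$ is the set of
all variables of $r$. A \emph{unary query} $Q=(\PP,P)$ consists of a
program and one of its intensional predicates. Intensional predicates do
not belong to $\tau$.\footnote{These conventions lose no generality. If a
unary predicate $P$ of the schema is used in a head or as the query
predicate, replace it throughout by a new predicate $P'$, and then add the
rule $P'(x)\leftarrow P(x)$.}

By a \emph{fact about} a node $a$ we mean an expression $P(a)$ with $P$
intensional. An \emph{instance} of a rule $r$ in a tree $T$ is a mapping
from $\Var(r)$ to the nodes of $T$ that satisfies all extensional body
atoms. The images of the intensional body atoms are its \emph{premises},
and the image of the head is its \emph{conclusion}.

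Let $\Gamma_0(T):=\emptyset$, and obtain $\Gamma_{i+1}(T)$ from
$\Gamma_i(T)$ by adding the conclusions of all instances whose premises
lie in $\Gamma_i(T)$. Then $\Gamma(T):=\bigcup_i\Gamma_i(T)$ is
\emph{closed} in $T$, i.e., it contains the conclusion of every instance
whose premises it contains. By induction on $i$, it is included in every
closed set. The \emph{stage} of a fact in $\Gamma(T)$ is the least $i$
such that it belongs to $\Gamma_i(T)$. The result of the query
$Q=(\PP,P)$ is $Q(T):=\{a : P(a)\in\Gamma(T)\}$.

\section{Crossing Sequences for Monadic Datalog on Trees}
\label{section:Crossing}

In this section we fix an $\mDatalog(\tau)$-program $\PP$ and an ordered
tree $T$.

\subsection{Cutting Trees and Rules}

Every non-root node $v$ cuts $T$ in two. The \emph{inside} $F_v$ consists
of $v$ and its later siblings, which we call the \emph{top nodes} of
$F_v$, together with all their descendants. The \emph{outside} $C_v$
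consists of all other nodes. For binary $R\in\tau$ let
\[
 F_v^R\ :=\
 \begin{cases}
   F_v & \text{if } R=\Desc,\\
   \text{the set of top nodes of } F_v & \text{if } R\in\{\Child,\As\},\\
   \{v\} & \text{if } R\in\{\Fc,\Ns\}.
 \end{cases}
\]
An atom that crosses the cut amounts to two independent conditions, one on
each of its ends.

\begin{Observation}\label{obs:atoms}
For all binary $R\in\tau$, all $c\in C_v$, and all $d\in F_v$,
\begin{align*}
  R(c,d) &\iff R(c,v) \text{ and } d\in F_v^R,\\
  R(d,c) &\iff R(v,c) \text{ and } d\in F_v^R.
\end{align*}
\end{Observation}
\begin{proof}
The ancestors of $d$ in $C_v$ are the proper ancestors of $v$. The node
$d$ has a parent or siblings in $C_v$ only if it is a top node, and then
these are the parent and the earlier siblings of $v$. No node of $F_v$
other than $v$ is the first child or the next sibling of a node in $C_v$.
This proves the first line. For $\As$, the second line follows by
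symmetry. For the other relations both of its sides are false, since $F_v$
contains all children and later siblings of its nodes.
\end{proof}

A \emph{split} is a pair $s=(r,Y)$ with $r\in\PP$ and
$Y\subseteq\Var(r)$. A body atom of $r$ is \emph{mixed} if it has a
variable in $Y$ and a variable not in $Y$. As $\PP$ is monadic, mixed
atoms are extensional.
\begin{itemize}
 \item An \emph{inner half} of $s$ at $v$ is a mapping $Y\to F_v$ that
   satisfies the extensional body atoms having all their variables in $Y$,
   and that sends $y\in Y$ into $F_v^R$ whenever $y$ occurs in a mixed
   atom with predicate $R$.
 \item An \emph{outer half} of $s$ at $v$ is a mapping
   $\Var(r)\setminus Y\to C_v$ that satisfies the extensional body atoms
   having some variable outside $Y$, where variables from $Y$ are read
   as $v$.
\end{itemize}
A half may be the empty mapping. Its \emph{premises} are the images of the
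intensional body atoms whose variable lies in its domain. Applying
Observation~\ref{obs:atoms} to each mixed atom gives:

\begin{Observation}\label{obs:halves}
The instances $\beta$ of $r$ with $\beta^{-1}(F_v)=Y$ are exactly the
unions of an outer half and an inner half of $(r,Y)$ at $v$. The premises
of such an instance are those of its two halves. \markEnd
\end{Observation}

\begin{Example}
Let $r$ be the rule $P(x)\leftarrow\Desc(x,y),\,\As(y,z),\,P(z)$, and let
$Y=\{z\}$. An inner half at $v$ maps $z$ to any top node $d$ of $F_v$, and
has the premise $P(d)$. An outer half maps $y$ to an earlier sibling of
$v$ and $x$ to a proper ancestor of that sibling, and has no premise.
\markEnd
\end{Example}

Now let $w\in F_v\setminus\{v\}$, so that
$F_w\subseteq F_v\setminus\{v\}$. The tree $T[v,w]$ is obtained from $T$
by putting $F_w$ in the place of $F_v$. That is, we delete
$F_v\setminus F_w$ and make the top nodes of $F_w$, in their given order,
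the last children of the parent of $v$. This tree has fewer nodes than $T$.

\begin{Observation}\label{obs:paste}
The instances in $T[v,w]$ are exactly the unions of an outer half at $v$
in $T$ and an inner half at $w$ in $T$ of the same split.
\end{Observation}
\begin{proof}
In $T[v,w]$, the cut at $w$ has outside $C_v$ and inside $F_w$, and the
sets $F_w^R$ are as in $T$. All relations of $\tau$ are unchanged within
$C_v$ and within $F_w$. For $\Leaf$ and $\Ls$, note here that the parent
of $v$ still has a child, and that the earlier siblings of $v$ still have
a later sibling. Moreover, $w$ now has the parent and the earlier siblings
that $v$ had, so it is related to the nodes of $C_v$ just as $v$ was in
$T$. Thus the outer halves at $w$ in $T[v,w]$ are the outer halves at $v$
in $T$, and the inner halves at $w$ are the same in both trees. Apply
Observation~\ref{obs:halves} to $T[v,w]$ and $w$.
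\end{proof}

\subsection{The Cut-and-Paste Lemma}

Call a half \emph{remote} if its domain does not contain the head
variable. So the remote halves of $(r,Y)$ are the outer ones if the head
variable is in $Y$, and the inner ones otherwise. With
$\min\emptyset:=\infty$, let
\[
 t_v(s)\ :=\ \min\{\,i : \text{some remote half of $s$ at $v$ has all its
   premises in } \Gamma_i(T)\,\}.
\]
The \emph{crossing sequence} of $v$ lists the splits $s$ with
$t_v(s)<\infty$, once each, in non-decreasing order of $t_v(s)$. Ties are
broken by a fixed order on the splits. The numbers $t_v(s)$ themselves are
not recorded.

\begin{Lemma}\label{lemma:paste}
Let $v$ be a non-root node and let $w\in F_v\setminus\{v\}$. If $v$ and
$w$ have the same crossing sequence, then $\Gamma(T[v,w])$ consists of
exactly those facts in $\Gamma(T)$ that are about nodes of $C_v\cup F_w$.
\end{Lemma}
\begin{proof}
Let $T':=T[v,w]$, and let $K$ be the set of facts in $\Gamma(T)$ about
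nodes of $C_v\cup F_w$. Halves and stages always refer to $T$. Below,
``symmetry'' means exchanging $v$, $C_v$, ``outer'' with $w$, $F_w$,
``inner''. By hypothesis, every split $s$ satisfies
\begin{equation}\label{eq:finite}
  t_v(s)<\infty \iff t_w(s)<\infty .
\end{equation}

\emph{No fact is gained.} To prove $\Gamma(T')\subseteq K$, we show that
$K$ is closed in $T'$. Take an instance in $T'$ with premises in $K$. By
Observation~\ref{obs:paste}, it consists of an outer half $\delta$ at $v$
and an inner half $\gamma$ at $w$ of some split $s$. By symmetry, assume
that its conclusion $f$ is about a node of $C_v$. Then $\gamma$ is remote,
so $t_w(s)<\infty$. By \eqref{eq:finite}, $s$ has an inner half $\gamma'$
at $v$ with premises in $\Gamma(T)$. By Observation~\ref{obs:halves},
$\delta\cup\gamma'$ is an instance in $T$ with premises in $\Gamma(T)$ and
conclusion $f$. Hence $f\in K$.

\smallskip
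\emph{No fact is lost.} Call the facts in $K\setminus\Gamma(T')$
\emph{lost}. Let $i$ be the least stage of a lost fact about a node of
$C_v$, and $j$ the least stage of a lost fact about a node of $F_w$. We
have to show that $i=j=\infty$.

Suppose that $i<\infty$, and let $f$ be a lost fact of stage $i$ about a
node of $C_v$. It is the conclusion of an instance in $T$ with premises in
$\Gamma_{i-1}(T)$. Cut this instance at $v$ into two halves of a split
$s$. The inner half is remote, so $t_v(s)<i$. The outer half $\delta$ has
its premises in $\Gamma(T')$, by the choice of $i$. If $t_w(s)<j$, then by
the choice of $j$, some inner half $\gamma$ of $s$ at $w$ has its premises
in $\Gamma(T')$ as well. By Observation~\ref{obs:paste}, the instance
$\delta\cup\gamma$ would then put $f$ into $\Gamma(T')$, although $f$ is
lost. Thus $t_w(s)\geq j$. Together with the symmetric argument, this shows:
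\begin{align*}
 i<\infty &\ \Longrightarrow\ \text{some split $s$ has }
     t_v(s)<i \text{ and } t_w(s)\geq j,\\
 j<\infty &\ \Longrightarrow\ \text{some split $s'$ has }
     t_w(s')<j \text{ and } t_v(s')\geq i.
\end{align*}
In view of \eqref{eq:finite}, if one of $i$ and $j$ is finite, then so is
the other. In that case
\[
  t_v(s)<i\leq t_v(s') \qquad\text{and}\qquad t_w(s')<j\leq t_w(s).
\]
So $s$ comes before $s'$ in the crossing sequence of $v$, and after $s'$
in that of $w$. This is impossible, since the two sequences are equal.
\end{proof}

\section{Deciding Containment, Equivalence, and Satisfiability}
\label{section:QCP}

\subsection{Query Containment}

A \emph{counterexample} for unary queries $Q_1$ and $Q_2$ is a tree $T$
with $Q_1(T)\not\subseteq Q_2(T)$. We write $Q_1\subseteq Q_2$ if there is
none.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
The query containment problem (QCP)

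\smallskip
\begin{tabular}{ll}
 \textit{Input:} & Unary monadic datalog queries $Q_1$ and $Q_2$.\\
 \textit{Question:} & Does $Q_1\subseteq Q_2$ hold?
\end{tabular}
\end{minipage}}
\end{center}

\noindent
Lemma~\ref{lemma:paste} and the pigeonhole principle bound the trees that
need to be examined.

\begin{Theorem}\label{thm:small}
Let $Q_1$ and $Q_2$ be unary $\mDatalog(\tau)$-queries with $\ell$ rules
in total, each having at most $k$ variables. Let $m:=\ell\cdot 2^k$ and
$N:=2\cdot(m+1)!$. If some finite $\Sigma$-labeled ordered tree is a
counterexample for $Q_1$ and $Q_2$, then there is a counterexample whose
height and degree are at most $N$.
\end{Theorem}
\begin{proof}
Rename the intensional predicates so that the two programs share none, and
let $\PP$ be their union. Then $\PP$ computes both queries and has at most
$m$ splits. Each crossing sequence is a prefix of a permutation of the
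splits, so there are at most $(m+1)!$ crossing sequences.

Let $T$ be a counterexample with as few nodes as possible, and fix a node
$a\in Q_1(T)\setminus Q_2(T)$. Suppose that the height or the degree of
$T$ exceeds $N$. Going down a path, or along the children of a node, we
find non-root nodes $v_0,\ldots,v_N$ such that
$v_q\in F_{v_p}\setminus\{v_p\}$ whenever $p<q$. Two of them, $v=v_p$ and
$w=v_q$ with $p<q$, have the same crossing sequence and satisfy
\[
   a\in F_v \iff a\in F_w .
\]
Hence $a\in C_v\cup F_w$, and Lemma~\ref{lemma:paste} yields
$a\in Q_1(T[v,w])\setminus Q_2(T[v,w])$. This contradicts the minimality
of $T$.
\end{proof}

The main theorem of \cite{FS13} follows, along with its ordered
counterpart.

\begin{Theorem}[Frochaux, Schweikardt \cite{FS13}]\label{thm:QCP}
The QCP is decidable for
\begin{enumerate}[(a)]
 \item unary $\mDatalog(\tau'_u)$-queries on finite unordered
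   $\Sigma$-labeled trees, and
 \item unary $\mDatalog(\tau'_o)$-queries on finite ordered
   $\Sigma$-labeled trees.
\end{enumerate}
\end{Theorem}
\begin{proof}
As noted in Section~\ref{subsection:Trees}, both are special cases of the
QCP for $\mDatalog(\tau)$ on ordered trees. Compute the number $N$ of
Theorem~\ref{thm:small}. List, up to isomorphism, the finitely many
ordered $\Sigma$-labeled trees of height and degree at most $N$, and
evaluate both queries on each of them. Then $Q_1\subseteq Q_2$ holds if,
and only if, none of these trees is a counterexample.
\end{proof}

\subsection{Equivalence and Satisfiability}

Two queries are \emph{equivalent} if they have the same result on every
tree. A query is \emph{satisfiable} if its result is non-empty on some
tree. Both properties reduce to containment, as in \cite{FS13}.

\begin{Corollary}
In both settings of Theorem~\ref{thm:QCP}, equivalence and satisfiability
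of unary queries are decidable.
\end{Corollary}
\begin{proof}
Equivalence is containment in both directions. A query is unsatisfiable
exactly if it is contained in the query given by the rule
$P(x)\leftarrow\Child(x,x)$, whose result is always empty.
\end{proof}

\end{document}
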